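\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\AW}{\mathcal{A}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Curvature and the Cost of Ungated Noise in Structured Neural SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gated stack of structured linear SDE layers (SLiSDE) is nonlinear only through its drift: the noise of every layer stays affine and ungated. We ask how accurately such a stack can reproduce an elliptic diffusion when its drift has size at most $\Lambda$, with no limit on depth or width. For a diagonal last layer, the worst-case error in adapted Wasserstein distance has exact order $\Lambda^{-1}$ with additive noise, $\Lambda^{-7}$ with multiplicative noise and $\Lambda^{-15}$ with both. The last two barriers are geometric. Multiplicative noise achieves $o(\Lambda^{-7})$ if and only if the Riemannian metric defined by the target's covariance has strongly nonnegative curvature, which in dimension at most four means nonnegative sectional curvature. Three layers attain these rates and no further depth improves them. Polynomial lower bounds persist in the ordinary Wasserstein distance. They also hold, in the adapted distance, for the scalar log-price of the Heston model, whereas smooth scalar diffusions admit every polynomial rate.
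\end{abstract}

\section{Introduction}

A model used for hedging has to reproduce the dynamics of a price as well as its marginal laws, and most of those dynamics are carried by the volatility. A neural SDE learns the volatility with a network, at the cost of a simulation that is sequential in time.

The SLiSDE architecture of \citet{PIC} removes this cost by stacking linear SDEs, each evaluated by a parallel scan and steered by the layer below through gates. In the continuous-time model the gates act on the drift alone. A state-dependent volatility can therefore arise only indirectly: the drift must keep pushing the latent state to a point where the fixed affine noise has the required covariance. Piatti, Iannucci and Cass prove that the terminal laws of the stack are dense, and their proof sends the size of the drift to infinity.

This suggests a quantitative question. \emph{How much drift does it take to replace a gate on the noise?} We answer it with matching upper and lower bounds for the three noise types of a diagonal layer. The answer depends on a feature of the target that appears nowhere in the architecture, namely the sign of its curvature.

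\subsection*{Related work.}
Universality of linear controlled differential equations was developed by \citet{Cirone} and \citet{Walker}, and extended to path laws by \citet{Berndt}. In that setting one diagonal layer is not universal, but stacking repairs the defect. \citet{Heo} quantify this: the local order of accuracy of commuting layers doubles with each added layer. Our lower bounds show that, under a drift budget, depth stops helping when the gates cannot reach the noise. They also allow the model to use extra Brownian motions and any square root of the target's covariance, so non-commutation of the target's own vector fields is not enough to prove them.

Following a process with a bounded velocity is a classical control problem \citep{BSW}; see \citet{CRT} and \citet{NV} for asymptotic bounds on tracking. In those problems the control does not affect the volatility of the error. Here it does, through several intermediate quantities. The matching lower estimate is an elementary $L^2$ analogue of the lemma of \citet{Norris}.

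The geometric input is the formula of \citet{ONeill} for Riemannian submersions, of which we prove a version for jets. \citet{BM} showed that submersions preserve strongly nonnegative curvature. Our construction with both kinds of noise borrows an idea from the frame-bundle scheme of \citet{CMT}: the noise fields do not commute, but their brackets are invisible in the output. We know of no earlier link between this curvature condition and approximation rates.

\subsection*{Contributions.}
\begin{itemize}[leftmargin=1.2em,itemsep=0.2em,topsep=0.2em]
\item \textbf{Sharp rates.} The optimal exponents for additive, multiplicative and general diagonal noise are $1$, $7$ and $15$, uniformly in depth and width (Theorem~\ref{thm:main}).
\item \textbf{A curvature criterion.} We characterise exactly the targets for which multiplicative diagonal noise beats $\Lambda^{-7}$ (Theorem~\ref{thm:main}(b)).
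\item \textbf{Path laws.} Polynomial barriers remain when arbitrary couplings are allowed (Theorem~\ref{thm:law}).
\item \textbf{Local against stochastic volatility.} Scalar diffusions admit every polynomial rate with commuting noise (Proposition~\ref{prop:blocks}), and the Heston log-price does not (Theorem~\ref{thm:heston}).
\end{itemize}

\section{Mathematical Background}

\subsection{Target diffusions and their curvature}
Fix $T>0$. The target is the $\R^p$-valued diffusion
\begin{equation}\label{eq:target}
\dd X_t=\nu(X_t)\dd t+a(X_t)^{1/2}\dd B_t,\qquad X_0=x_0 .
\end{equation}
\begin{assumption}[Target]\label{ass:target}
The coefficients $\nu$ and $a$ are smooth and bounded together with all their derivatives, and $a\succeq2c_0^2I$ for some $c_0>0$.
\end{assumption}
Under this assumption $X_t$ has a positive density for every $t>0$ \citep{Aronson}. The matrix $a^{-1}$ is a Riemannian metric on $\R^p$. Let $\mathrm{Rm}$ be its curvature tensor, with the sign for which $\mathrm{Rm}(u,u',u,u')\ge0$ on the sphere. For covectors $\xi,\zeta\in\R^p$ put
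\[
R_x(\xi,\zeta)=\mathrm{Rm}_x\bigl(a(x)\xi,\,a(x)\zeta,\,a(x)\xi,\,a(x)\zeta\bigr).
\]
The curvature is \emph{strongly nonnegative} at $x$ if $R_x$ is a sum of squares of alternating bilinear forms, that is,
\begin{equation}\label{eq:sos}
R_x(\xi,\zeta)=\langle N(\xi\wedge\zeta),\xi\wedge\zeta\rangle\qquad\text{for some }N\succeq0\text{ on }\wedge^2\R^p .
\end{equation}
For $p\le4$ this is equivalent to nonnegative sectional curvature, and for $p\ge5$ it is strictly stronger; see \citet{BKM} for these results of Finsler, Thorpe and Zoltek. Any $N$ in Eq.~\ref{eq:sos} has trace $\sum_{\alpha<\beta}R_x(e_\alpha,e_\beta)$. Hence $N$ is bounded uniformly in $x$, and the set of points where Eq.~\ref{eq:sos} holds is closed.

\subsection{Distances between processes}
The \emph{cost} of a coupling of a model output $Y$ with $X$ is $(\E\int_0^T|Y_t-X_t|^2\dd t)^{1/2}$. Its infimum over all couplings is the Wasserstein distance $\WW(Y)$ between the two laws on $L^2([0,T];\R^p)$.

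A coupling is \emph{adapted} if the model and Eq.~\ref{eq:target} are solved on one filtered space, all drivers being Brownian motions for its filtration. The correlation between $B$ and the model's drivers is otherwise free and may depend on the past. The infimum over adapted couplings is the adapted Wasserstein distance $\AW(Y)\ge\WW(Y)$. Distances of this kind govern the stability of hedging \citep{BBBE}.

\section{The Gated Stack Under a Drift Budget}

\subsection{Layers and gates}
We use the continuous-time model of \citet{PIC}. The layers have a common width $d$ and a common, possibly random, initial state $z_0$. Each solves
\begin{equation}\label{eq:layer}
\dd Z_t=\mu_t\dd t+\sum_{j=1}^m(C^j_tZ_t+d^j_t)\dd W^j_t,\qquad
\mu_t=(\alpha_t\odot A_t)Z_t+b_t+o_t ,
\end{equation}
with deterministic coefficients $A,b,C^j,d^j$. The drivers of different layers may be shared or correlated. The flow gate $\alpha_t$ rescales the diagonal of $A_t$ by factors close to one and can be switched off. The offset gate is
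\[
o_t=\sig(W_gx_t+c_g)\odot(W_ix_t+c_i),
\]
where $\sig$ is the logistic function. The input $x_t$ consists of time features, which include $t$, and of the previous layer's state after the normalisation $\Pi(z)=\gamma\odot z/(\varsigma+|z|^2/d)^{1/2}$, with $\varsigma>0$. The first layer has no gates.

From now on $Z$ denotes the last layer, and the output is $Y=y_0+\pi Z$ with $\pi\in\R^{p\times d}$. A stack has type $\mathrm{add}$ if its last layer has $C^j=0$. It has type $\mathrm{mult}$ if the $C^j$ are diagonal and $d^j=0$, and type $\mathrm{gen}$ if the $C^j$ are diagonal and the $d^j$ are arbitrary.

\subsection{Budget and scale}
\begin{assumption}[Budget $\Lambda\ge1$ and scale $K\ge1$]\label{ass:budget}
In every layer $|\mu_t|\le\Lambda(1+|Z_t|)$, and $C^j_t,d^j_t$ are $\Lambda$-Lipschitz in $t$. In the last layer, $m$, $|y_0|$, $\|\pi\|$, $\|C^j_t\|$, $|d^j_t|$ and $\E|Z_t|^{24}$ are at most $K$ for all $t$.
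\end{assumption}
Here $\|\cdot\|$ is the operator norm. In the notation of \citet{PIC}, the drift condition holds once $(1+\varepsilon)a_*+b_*+\Lambda_o\le\Lambda$. Some bound on the scale is needed, since otherwise the drift could be made small by shrinking $Z$ and enlarging $\pi$. Depth, width and the weights inside the sigmoids are unrestricted. For each type $\bullet$ we set
\[
E_\bullet(\Lambda)=\inf\{\AW(Y):Y\text{ is the output of a stack of type }\bullet\text{, budget }\Lambda\text{ and scale }K\}.
\]

\subsection{Noise fields and covariance mismatch}
The \emph{noise fields} of the last layer act on functions of $z$ by $V_j\varphi=D\varphi\,(C^j_tz+d^j_t)$. For a word $w=j_1\cdots j_k$ write $V_w=V_{j_1}\cdots V_{j_k}$, and let $V^k\varphi=(V_w\varphi)_{|w|=k}$. The \emph{jet} of the output is the family $J_w=V_wY\in\R^p$, with base point $J_\emptyset=Y$. The matrix $\sigma=[J_1,\dots,J_m]$ is the volatility matrix of $Y$, and the \emph{covariance mismatch} is
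\[
f=\sigma\sigma^\top-a(Y).
\]
Each $V_wf$ is a smooth function of the jet. In particular, with $\operatorname{sym}M=M+M^\top$,
\begin{align}
V_kf&=\operatorname{sym}\textstyle\sum_jJ_{kj}J_j^\top-Da(Y)[J_k],\label{eq:Vf}\\
V_lV_kf&=\operatorname{sym}\textstyle\sum_j\bigl(J_{lkj}J_j^\top+J_{kj}J_{lj}^\top\bigr)-D^2a(Y)[J_l,J_k]-Da(Y)[J_{lk}].\label{eq:VVf}
\end{align}

\section{Theoretical Results}

We address three questions, and defer all proofs to Appendix~\ref{app:proofs}:
\begin{enumerate}[label=(\roman*),leftmargin=1.8em,itemsep=0.1em,topsep=0.2em]
\item which accuracy a given budget buys for each noise type (Theorem~\ref{thm:main});
\item whether the barriers can be seen in the path law alone (Theorem~\ref{thm:law});
\item which change of structure removes them (Proposition~\ref{prop:blocks}).
\end{enumerate}

\paragraph{Standing assumptions.} Assumptions~\ref{ass:target} and~\ref{ass:budget} hold throughout this section. Asymptotic notation refers to $\Lambda\to\infty$, with constants that depend on the target, on $T$ and on $K$.

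\begin{theorem}[Sharp rates]\label{thm:main}
There is $K_0$, depending only on the target and on $T$, such that the following hold for every $K\ge K_0$.
\begin{enumerate}[label=(\alph*),leftmargin=1.6em,itemsep=0.1em,topsep=0.2em]
\item \emph{Additive noise.} $E_{\mathrm{add}}(\Lambda)=O(\Lambda^{-1})$. If $a$ is not constant, then $E_{\mathrm{add}}(\Lambda)\asymp\Lambda^{-1}$.
\item \emph{Multiplicative noise.} If the curvature is strongly nonnegative at every point, then $E_{\mathrm{mult}}(\Lambda)=o(\Lambda^{-7})$. Otherwise $E_{\mathrm{mult}}(\Lambda)\asymp\Lambda^{-7}$.
\item \emph{General noise.} $E_{\mathrm{gen}}(\Lambda)=O(\Lambda^{-15})$. Suppose that the curvature fails to be strongly nonnegative at some point, and that the functions $\partial_ia^{\alpha\beta}$, $i\le p$, $\alpha\le\beta\le p$, are linearly independent on $\R^p$. Then $E_{\mathrm{gen}}(\Lambda)\asymp\Lambda^{-15}$.
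\end{enumerate}
The upper bounds are attained with three layers. The lower bound in (b) holds for every last layer whose fields $V_j$ commute at each time, and the one in (c) for every last layer whose matrices $C^j_t$ commute at each time.
\end{theorem}

The independence hypothesis is generic: it can be arranged by an arbitrarily small perturbation of $a$ inside any ball.

The exponents can be read as follows. A drift of size $\Lambda$ can hold a process of volatility $v$ within $v^2/\Lambda$ of zero, and no closer. The volatility of $Y-X$ is governed by $f$, that of $f$ is $|Vf|$, that of $Vf$ is $|V^2f|$, and so on. Let $r$ be the first order at which one layer cannot solve $f=Vf=\dots=V^rf=0$ above every base point. Iterating $v\mapsto v^2/\Lambda$ from $v=1$ then gives the error $\Lambda^{-(2^{r+1}-1)}$. The three noise types correspond to $r=0$, $2$ and $3$.

\begin{theorem}[Lower bounds for path laws]\label{thm:law}
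Under the hypotheses of the lower bounds in Theorem~\ref{thm:main}(a), (b) and (c), there is $c>0$ such that $\WW(Y)$ is at least $c\Lambda^{-1}$, $c\Lambda^{-15}$ and $c\Lambda^{-31}$, respectively.
\end{theorem}

\begin{proposition}[Large blocks and scalar targets]\label{prop:blocks}
For every $r\ge0$ there are three-layer stacks, of a scale independent of $\Lambda$, with $\AW(Y)=O(\Lambda^{-(2^{r+1}-1)})$. Their last layer has multiplicative noise and blocks of size $1+p+\dots+p^r$. If $p=1$, it can be taken diagonal.
\end{proposition}

\begin{remark}[Scope]
The upper bounds use a shared driver and a chosen deterministic $z_0$, and we make no claim about their width. The lower bounds allow any drivers and any initial law. We do not claim that the exponents $15$ and $31$ in Theorem~\ref{thm:law} are sharp.
\end{remark}

\section{Examples}

\paragraph{Bowls and saddles.} Let $a^{-1}=I+\nabla\psi\nabla\psi^\top$ be the metric of the graph of a smooth function $\psi$ whose derivatives of all positive orders are bounded. By the Gauss equation the curvature operator is a positive multiple of $\wedge^2(D^2\psi)$. So $E_{\mathrm{mult}}=o(\Lambda^{-7})$ if $\psi$ is convex, and $E_{\mathrm{mult}}\asymp\Lambda^{-7}$ if $D^2\psi$ is indefinite somewhere.

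\paragraph{Stochastic volatility.} In option calibration the output is a single price, and the line has no curvature. However, a price path determines its own variance process, so the barrier returns. Consider the Heston model
\[
\dd X_t=-\tfrac12\Sigma_t\dd t+\sqrt{\Sigma_t}\dd B^1_t,\qquad
\dd\Sigma_t=(k_0-k_1\Sigma_t)\dd t+k_2\sqrt{\Sigma_t}\dd B^2_t,
\]
with $k_0,k_1,k_2,\Sigma_0>0$ and correlation $\rho\in(-1,1)$. An adapted coupling now carries the pair $(X,\Sigma)$, and its cost involves $X$ only.

\begin{theorem}[Heston log-price]\label{thm:heston}
For every $K$ there is $c>0$ such that every stack with scalar output, scale $K$, budget $\Lambda$ and commuting noise fields satisfies $\AW(Y)\ge c\Lambda^{-15}$.
\end{theorem}

\section{Conclusion}
A gated stack can trade drift for state-dependent volatility, and for diagonal layers we have determined the rate of exchange. It is fixed by the noise of the last layer and by the curvature of the target. Adding layers beyond the third does not change it, while enlarging the blocks does.

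\paragraph{Future work.} We leave open the optimal exponent for non-commuting blocks of a fixed size, and the sharp exponents in Theorem~\ref{thm:heston} and in the last two cases of Theorem~\ref{thm:law}.

\begin{thebibliography}{99}
\bibitem[Aronson(1967)]{Aronson} D.~G. Aronson. Bounds for the fundamental solution of a parabolic equation. \emph{Bull. Amer. Math. Soc.}, 73, 1967.
\bibitem[Backhoff-Veraguas et~al.(2020)]{BBBE} J.~Backhoff-Veraguas, D.~Bartl, M.~Beiglb\"ock and M.~Eder. Adapted Wasserstein distances and stability in mathematical finance. \emph{Finance Stoch.}, 24, 2020.
\bibitem[Bene\v{s} et~al.(1980)]{BSW} V.~E. Bene\v{s}, L.~A. Shepp and H.~S. Witsenhausen. Some solvable stochastic control problems. \emph{Stochastics}, 4, 1980.
\bibitem[Berndt et~al.(2026)]{Berndt} T.~Berndt, E.~Farjallah, L.~Seute, R.~Saqur, B.~Walker and J.~St\"uhmer. Universal time series generation with neural controlled differential equations. arXiv:2605.28507, 2026.
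\bibitem[Bettiol et~al.(2021)]{BKM} R.~G. Bettiol, M.~Kummer and R.~A.~E. Mendes. Convex algebraic geometry of curvature operators. \emph{SIAM J. Appl. Algebra Geom.}, 5, 2021.
\bibitem[Bettiol and Mendes(2018)]{BM} R.~G. Bettiol and R.~A.~E. Mendes. Strongly positive curvature. \emph{Ann. Global Anal. Geom.}, 53, 2018.
\bibitem[Cai et~al.(2017)]{CRT} J.~Cai, M.~Rosenbaum and P.~Tankov. Asymptotic lower bounds for optimal tracking: a linear programming approach. \emph{Ann. Appl. Probab.}, 27, 2017.
\bibitem[Cruzeiro et~al.(2004)]{CMT} A.~B. Cruzeiro, P.~Malliavin and A.~Thalmaier. Geometrization of Monte-Carlo numerical analysis of an elliptic operator: strong approximation. \emph{C. R. Math.}, 338, 2004.
\bibitem[Heo et~al.(2026)]{Heo} G.~Heo, T.~Ngotiaoco, K.~Irie, S.~J. Gershman and B.~L. Sabatini. Why depth matters in parallelizable sequence models: a Lie algebraic view. arXiv:2603.05573, 2026.
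\bibitem[Hornik(1991)]{Hornik} K.~Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks}, 4, 1991.
\bibitem[Muca Cirone et~al.(2024)]{Cirone} N.~Muca Cirone, A.~Orvieto, B.~Walker, C.~Salvi and T.~Lyons. Theoretical foundations of deep selective state-space models. \emph{NeurIPS}, 2024.
\bibitem[Norris(1986)]{Norris} J.~Norris. Simplified Malliavin calculus. \emph{S\'eminaire de Probabilit\'es XX}, 1986.
\bibitem[Nutz and Voss(2026)]{NV} M.~Nutz and M.~Voss. The convergence rate of stochastic tracking with application to optimal execution. arXiv:2608.29468, 2026.
\bibitem[O'Neill(1966)]{ONeill} B.~O'Neill. The fundamental equations of a submersion. \emph{Michigan Math. J.}, 13, 1966.
\bibitem[Piatti et~al.(2026)]{PIC} F.~Piatti, A.~Iannucci and T.~Cass. Structured neural SDEs for functional calibration. arXiv:2609.34831, 2026.
\bibitem[Walker et~al.(2025)]{Walker} B.~Walker, L.~Yang, N.~Muca Cirone, C.~Salvi and T.~Lyons. Structured linear CDEs: maximally expressive and parallel-in-time sequence models. \emph{NeurIPS}, 2025.
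\end{thebibliography}

\appendix
\section{Auxiliary Results and Proofs}\label{app:proofs}

The argument has four parts.
\begin{itemize}[leftmargin=1.2em,itemsep=0.1em,topsep=0.2em]
\item Appendix~\ref{app:ito} proves the two directions of the rule $v\mapsto v^2/\Lambda$.
\item Appendix~\ref{app:curv} identifies curvature as the obstruction to $V^2f=0$.
\item Appendix~\ref{app:lower} proves the lower bounds of Theorem~\ref{thm:main}, and Theorems~\ref{thm:law} and~\ref{thm:heston}.
\item Appendix~\ref{app:upper} proves Proposition~\ref{prop:blocks} and the upper bounds of Theorem~\ref{thm:main}.
\end{itemize}

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm of any array. The \emph{volatility} of an It\^o process $U$ is $v=(\tr\mathrm d\langle U\rangle/\mathrm dt)^{1/2}$, so that $\varphi(t,Z_t)$ has volatility $|V\varphi|$. For an interval $I$ we put $\|U\|_I=(\E\int_I|U_t|^2\dd t)^{1/2}$. Constants $C$ never depend on $\Lambda$, on the depth or on the width.

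\subsection{Drift against volatility}\label{app:ito}

\begin{lemma}[Interpolation]\label{lem:interp}
Let $U$ be an It\^o process with $U_0\in L^2$, whose drift $g$ and volatility $v$ lie in $L^2(\mathrm dt\otimes\Prob)$. If $I'$ is a compact interval in the interior of $I$, then
\[
\|v\|_{I'}^2\le C_{I,I'}\|U\|_I\bigl(\|U\|_I+\|g\|_I\bigr).
\]
\end{lemma}
\begin{proof}
Take a smooth $\chi\ge0$ that is supported in $I$ and equals $1$ on $I'$. It\^o's formula for $\chi(t)|U_t|^2$ gives $\E\int\chi v^2=-\E\int(\chi'|U|^2+2\chi\,U\cdot g)$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Tracking]\label{lem:track}
Let $\tau\le T$ be a stopping time and write $\|U\|_q=(\E\int_0^\tau|U_t|^q\dd t)^{1/q}$. Suppose that $U_0=0$, and that $U$, its drift $g$, its volatility $v$ and a process $\varrho\ge0$ are bounded on $[0,\tau]$ and satisfy $U\cdot g\le-\lambda(|U|-\varrho)$ there, with $\lambda>0$. Then for $q\ge2$
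\[
\|U\|_q\le n_q:=\|\varrho\|_q+\frac q{2\lambda}\|v\|_{2q}^2,\qquad
\E|U_\tau|^{q+1}\le(q+1)\lambda n_q^q .
\]
\end{lemma}
\begin{proof}
By It\^o's formula for $|U|^{q+1}$ and H\"older's inequality,
\[
\frac{\E|U_\tau|^{q+1}}{q+1}+\lambda\|U\|_q^q\le\E\int_0^\tau|U|^{q-1}\Bigl(\lambda\varrho+\frac q2v^2\Bigr)\dd t\le\lambda n_q\|U\|_q^{q-1}.
\]
Both claims follow.
\end{proof}

We shall use the smooth map $\sgn_\theta(u)=u/(|u|^2+\theta^2)^{1/2}$, for which $u\cdot\sgn_\theta(u)\ge|u|-\theta$. The drift $g=-\lambda\sgn_\theta(U)$ thus satisfies the hypothesis of Lemma~\ref{lem:track} with $\varrho=\theta$.

\subsection{The curvature identity}\label{app:curv}

In this subsection a jet is any array $(J_w)_{|w|\le3}$ with base point $x$ such that $\sigma$ has rank $p$ and both $J_{kj}$ and $J_{lkj}$ are symmetric in $(k,j)$. Eqs.~\ref{eq:Vf} and~\ref{eq:VVf} define $Vf$ and $V^2f$. Let $S_{lk}$ be the $p\times m$ matrix whose $j$-th column is $J_{lkj}-J_{klj}$. For $\xi,\zeta\in\R^p$ put $u=\sigma^\top\xi$ and $u'=\sigma^\top\zeta$. A vector written in place of an index denotes contraction. Define
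\[
\mathcal D(\xi,\zeta)=\zeta^\top(V_uV_uf)\zeta+\xi^\top(V_{u'}V_{u'}f)\xi-\xi^\top(V_uV_{u'}f+V_{u'}V_uf)\zeta ,
\]
and let $|\mathcal D|$ be the maximum of its modulus over unit covectors.

\begin{lemma}[O'Neill's formula for jets]\label{lem:curv}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=1.6em,itemsep=0.1em,topsep=0.2em]
\item The affine map $(J_{kj})\mapsto Vf$ is onto the $m$-tuples of symmetric matrices.
\item If $f=0$ and $Vf=0$, then $(J_{kj})$ determines an alternating bilinear map $\omega:\R^p\times\R^p\to\ker\sigma$ such that
\begin{equation}\label{eq:oneill}
\mathcal D(\xi,\zeta)=\zeta^\top S_{uu'}u-\xi^\top S_{uu'}u'+6|\omega(\xi,\zeta)|^2-2R_x(\xi,\zeta).
\end{equation}
Conversely, if $f=0$, every such $\omega$ arises from some $(J_{kj})$ with $Vf=0$.
\item Suppose that $f=0$, $Vf=0$ and every $S_{lk}\sigma^\top$ is antisymmetric. Then one can add a totally symmetric array to $(J_{lkj})$, which leaves $\mathcal D$ unchanged, so that $|V^2f|\le C|\mathcal D|$.
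\end{enumerate}
The choices in (b) and (c) can be made smooth functions of the given data and of $a(x),Da(x),D^2a(x)$.
\end{lemma}

\begin{proof}
Greek indices run over $1,\dots,p$.

\step{(a)} After a linear change of the output and a rotation of $\R^m$, we may assume $\sigma=[I,0]$. Given symmetric matrices $Q_k$, we must solve $J^\alpha_{k\beta}+J^\beta_{k\alpha}=Q_k^{\alpha\beta}$. Take $J^\alpha_{k\beta}=\frac12(Q_k^{\alpha\beta}+Q_\beta^{\alpha k}-Q_\alpha^{k\beta})$ for $k\le p$, and $J^\alpha_{k\beta}=J^\alpha_{\beta k}=\frac12Q_k^{\alpha\beta}$ for $k>p$.

\step{(b), step 1: normal coordinates.} Replace $Y$ by $\phi(Y)$, where $\phi$ is a local diffeomorphism, and transform $a$ as a tensor. By the chain rule each $J_w$ with $1\le|w|\le3$ becomes $D\phi\,J_w$ plus a totally symmetric array built from lower orders; this uses the symmetry of $J_{kj}$. Thus $S$ becomes $D\phi\,S$. Moreover $f$ becomes $D\phi\,f\,D\phi^\top$. So the conditions $f=0$, $Vf=0$ are preserved, and under them $V^2f$ transforms like $f$.

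We may therefore work in the normal coordinates at $x$ given by the frame $a(x)^{1/2}$. There $a(0)=I$, $Da(0)=0$ and
\[
\partial_l\partial_ka^{\alpha\beta}(0)=\tfrac13(\mathrm{Rm}_{\alpha l\beta k}+\mathrm{Rm}_{\alpha k\beta l}).
\]
Rotate $\R^m$ so that $\sigma=[I,0]$, which identifies $u$ with $\xi$ and $u'$ with $\zeta$.

\step{(b), step 2: first order.} The equation $Vf=0$ says that $J^\alpha_{k\beta}$ is antisymmetric in $(\alpha,\beta)$. For $k\le p$ it is also symmetric in $(k,\beta)$, and hence zero. For $k>p$ it is an arbitrary antisymmetric matrix, which we take as the $k$-th component of $\omega$. For the converse, define $J^\alpha_{k\beta}$ from $\omega$ in this way, and set $J_{kj}=0$ when $k,j>p$.

\step{(b), step 3: second order.} For $l,k\le p$, Eq.~\ref{eq:VVf} reads
\[
V_lV_kf^{\alpha\beta}=\bigl(J^\alpha_{lk\beta}+J^\beta_{lk\alpha}\bigr)
+\bigl(\omega_{\alpha k}\cdot\omega_{\beta l}+\omega_{\beta k}\cdot\omega_{\alpha l}\bigr)
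-\tfrac13\bigl(\mathrm{Rm}_{\alpha l\beta k}+\mathrm{Rm}_{\alpha k\beta l}\bigr).
\]
By symmetry in the last two lower indices, the first bracket contributes
\[
(J^\zeta_{uu'u}-J^\zeta_{u'uu})-(J^\xi_{uu'u'}-J^\xi_{u'uu'})
\]
to $\mathcal D$, and these are the two terms in $S$. The second bracket contributes $(2+2+1+1)|\omega(\xi,\zeta)|^2$. The curvature term contributes $-\frac13(2+2+1+1)R_x(\xi,\zeta)$. This proves Eq.~\ref{eq:oneill}.

\step{(c)} Keep these coordinates and put $Q_{lk}=V_lV_kf$. By Eq.~\ref{eq:VVf}, $Q_{lk}-Q_{kl}=\operatorname{sym}(S_{lk}\sigma^\top)=0$. Adding a totally symmetric $H$ to $(J_{lkj})$ adds $H^\alpha_{lk\beta}+H^\beta_{lk\alpha}$ to $Q_{lk}^{\alpha\beta}$, and by Eq.~\ref{eq:oneill} does not change $\mathcal D$.

Suppose first that $\mathcal D=0$. For $k\le p$ and any $l$ put
\[
H^\alpha_{lk\beta}=-\tfrac12\bigl(Q_{lk}^{\alpha\beta}+Q_{l\beta}^{\alpha k}-Q_{l\alpha}^{k\beta}\bigr).
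\]
This cancels $Q_{lk}$ and is symmetric in $(k,\beta)$. For $l,k\le p$,
\[
2(H^\alpha_{kl\beta}-H^\alpha_{lk\beta})=Q_{l\beta}^{\alpha k}-Q_{l\alpha}^{k\beta}-Q_{k\beta}^{\alpha l}+Q_{k\alpha}^{l\beta}.
\]
The right side has the symmetries of a curvature tensor in $(l,k,\beta,\alpha)$, and its value on $(\xi,\zeta,\xi,\zeta)$ is $\mathcal D(\xi,\zeta)=0$. It therefore vanishes. For $l,k>p$ put $H^\alpha_{lk\beta}=-\frac12Q_{lk}^{\alpha\beta}$. Extend by symmetry, and set the remaining entries to zero. The resulting $H$ is totally symmetric and cancels $Q$.

In general, let $H$ be the least-squares solution of minimal norm. The residual is a linear function of $Q$ that vanishes when $\mathcal D=0$, so its norm is at most $C|\mathcal D|$.

Finally, the $3$-jet of the normal coordinates is a smooth function of $a(x),Da(x),D^2a(x)$. The rotation of $\R^m$ can locally be chosen smoothly, and our choices of $J_{kj}$ and $H$ do not depend on which rotation is used. This gives the last claim.
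\end{proof}

\subsection{Lower bounds}\label{app:lower}

Let $F=\arctan f$, applied entrywise. By the chain rule, $F,\dots,V^rF$ all vanish at a jet exactly when $f,\dots,V^rf$ do.

\begin{lemma}[Limit jets]\label{lem:limit}
Let $r\le3$ and let $I\subset(0,T)$ be a nondegenerate compact interval. Consider a sequence of stacks of scale $K$ and budgets $\Lambda_n$, coupled to $X$ at a cost tending to zero, such that $\Lambda_n^{2^r-1}\|F\|_I\to0$. Then, along a subsequence, the jets $(J_w)_{|w|\le4}$ at suitable deterministic times $t_n$ converge in law. On the support $\mathcal J$ of the limit, $f=Vf=\dots=V^rf=0$. The base points of $\mathcal J$ are dense in $\R^p$.
\end{lemma}

\begin{proof}
For $1\le|w|\le4$, $J_w$ is a product $\pi C_t\cdots C_t(C_tZ_t+d_t)$ with suitable indices. It is therefore bounded by $C(1+|Z|)$, and its drift by $C\Lambda(1+|Z|)$. Each $V_wF$ is a sum of products of at most $2|w|$ such factors with a function of $(Y,f)$ that is bounded together with its derivatives. It\^o's formula adds at most four factors. So for $k\le2$ the drift of $V^kF$ is at most $C\Lambda(1+|Z|)^8$, which is $O(\Lambda)$ in $L^2$.

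Lemma~\ref{lem:interp} now gives $\|V^{k+1}F\|^2\le C\Lambda\|V^kF\|$, the left side being taken on a slightly smaller interval. By iteration there is a fixed nondegenerate interval $I'\subset I$ with
\begin{equation}\label{eq:iterate}
\|V^kF\|_{I'}\le C\bigl(\Lambda^{2^k-1}\|F\|_I\bigr)^{1/2^k}\longrightarrow0,\qquad k\le r .
\end{equation}
Choose $t_n\in I'$ at which $\E|Y-X|^2+\sum_{k\le r}\E|V^kF|^2\to0$. The jets are bounded in $L^2$. Along a subsequence, therefore, $m$ is constant, $t_n\to t>0$ and the jets converge in law. Each $V^kF$ with $k\le r$ is a continuous function of the jet, so it vanishes on $\mathcal J$. The limiting base point has the law of $X_t$, which has full support.
\end{proof}

\begin{lemma}[Obstructions]\label{lem:obstruct}
In the setting of Lemma~\ref{lem:limit}, the curvature is strongly nonnegative everywhere in each of the following cases:
\begin{enumerate}[label=(\alph*),leftmargin=1.6em,itemsep=0.1em,topsep=0.2em]
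\item $r=2$ and the fields $V_j$ commute;
\item $r=3$, $p\ge2$, the matrices $C^j_t$ commute, and the functions $\partial_ia^{\alpha\beta}$, $\alpha\le\beta$, are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
\step{(a)} The jets in $\mathcal J$ are totally symmetric, so $S=0$. Eq.~\ref{eq:oneill} gives $R_x=3|\omega|^2$ at their base points. Thus Eq.~\ref{eq:sos} holds on a dense set, and hence everywhere.

\step{(b), step 1: the brackets are deterministic.} We have $J_{lkj}=\pi C^jC^k(C^lz+d^l)$, which is symmetric in $(k,j)$. Fix $l,k$. The bracket $[V_l,V_k]$ is differentiation along the constant vector $\kappa=C^kd^l-C^ld^k$, and $[[V_l,V_k],V_i]$ is differentiation along $C^i\kappa$. Consequently $J_{lk}-J_{kl}=\pi\kappa$, and $S=S_{lk}$ has columns $\pi C^j\kappa$. Let $M_i$ be the matrix with columns $\pi C^jC^i\kappa$, so that $M_ie_j=M_je_i$.

The arrays $\pi\kappa$, $S$ and $M_i$ at time $t_n$ are deterministic and bounded. We may assume that they converge, and we keep their names for the limits. Applying the two brackets to $f$ shows that every jet in $\mathcal J$, with base point $x$, satisfies
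\begin{equation}\label{eq:brackets}
\operatorname{sym}(S\sigma^\top)=Da(x)[\pi\kappa],\qquad
\operatorname{sym}(M_i\sigma^\top)=Da(x)[Se_i],
\end{equation}
with the same $\pi\kappa$, $S$ and $M_i$.

\step{(b), step 2: comparing two jets.} To a jet in $\mathcal J$ attach the $p\times p$ matrix $\Omega=S\sigma^\top$ and the $\R^p$-valued quadratic form $P(\xi)=\nabla_x(\xi^\top a(x)\xi)$. Let primes refer to a second jet in $\mathcal J$. Contract the second equation in Eq.~\ref{eq:brackets} with $\xi$ on both sides, multiply by $(\sigma'^\top\xi)_i$ and sum over $i$. This gives
\[
2\sum_{i,j}(\xi^\top M_ie_j)(\sigma'^\top\xi)_i(\sigma^\top\xi)_j=P(\xi)\cdot\Omega'\xi .
\]
The left side is symmetric in the two jets, so
\begin{equation}\label{eq:twopoint}
P(\xi)\cdot\Omega'\xi=P'(\xi)\cdot\Omega\xi\qquad\text{for all }\xi\in\R^p .
\end{equation}
By bilinearity, Eq.~\ref{eq:twopoint} holds for any two elements of the linear span $\mathcal L$ of the pairs $(P,\Omega)$.

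\step{(b), step 3: $\Omega$ vanishes.} The base points are dense and the $\partial_ia^{\alpha\beta}$ are independent. Hence every $\R^p$-valued quadratic form occurs as a first component in $\mathcal L$. If $(P,\Omega)\in\mathcal L$ and $P(\xi)=0$ for some $\xi\ne0$, then Eq.~\ref{eq:twopoint} forces $\Omega\xi=0$, because $P'(\xi)$ is arbitrary. Taking $P=0$ shows that $\Omega$ is a linear function of $P$ on $\mathcal L$. Next let $P$ be a fixed vector times an indefinite quadratic form. Its null cone spans $\R^p$, so $\Omega=0$. Such $P$ span all forms when $p\ge2$. Thus $\Omega=0$ throughout $\mathcal L$.

The first equation in Eq.~\ref{eq:brackets} now gives $Da(x)[\pi\kappa]=0$ for all $x$, so $\pi\kappa=0$ by independence. As $l,k$ were arbitrary, $J_{kj}$ is symmetric and Lemma~\ref{lem:curv}(b) applies. Its terms in $S$ vanish because $S_{lk}\sigma^\top=0$. We conclude as in (a).
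\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Part (a) follows from Theorem~\ref{thm:law}, which is proved next. For (b) and (c), take an adapted coupling of cost $\epsilon\le1$, and let $v$ be the volatility of $Y-X$. Lemma~\ref{lem:interp} gives $\|v\|_I^2\le C\Lambda\epsilon$ on $I=[T/4,3T/4]$.

A square root of the joint covariation density of $(Y,X)$ provides matrices $\sigma_1,\sigma_2$ with $\sigma_1\sigma_1^\top=\sigma\sigma^\top$, $\sigma_2\sigma_2^\top=a(X)$ and $|\sigma_1-\sigma_2|=v$. Hence
\begin{equation}\label{eq:bures}
|\sigma\sigma^\top-a(X)|\le v\,(2|\sigma_2|+v).
\end{equation}
Since $F$ and $\sigma_2$ are bounded, $|F|\le C(v+|Y-X|)$. It follows that
\[
\Lambda^{2^r-1}\|F\|_I\le C\bigl(\epsilon\Lambda^{2^{r+1}-1}\bigr)^{1/2}.
\]
If the lower bound in (b) or (c) failed, the right side would tend to zero along a sequence of stacks, with $r=2$ or $r=3$ respectively. By Lemma~\ref{lem:obstruct} the curvature would be strongly nonnegative everywhere, contrary to the hypothesis. That hypothesis also forces $p\ge2$, as the lemma requires.
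\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Take any coupling of cost at most $\epsilon$, with $\epsilon>0$. Put $\delta=(\Lambda\epsilon)^{1/2}$ and $h=\epsilon/\Lambda$, so that $\Lambda\sqrt h=\epsilon/\sqrt h=\delta$. We may assume $\delta\le1$ and $h\le T/2$. Fix a unit vector $\xi$ and $t\le T/2$.

\step{Step 1: realised variance.} For a path $y$ define the seminorm $\mathcal N(y)$ by
\[
\mathcal N(y)^2=\frac1h\int_0^t\bigl(\xi\cdot(y_{s+h}-y_s)\bigr)^2\dd s .
\]
Write $y=\xi\cdot Y$ and $I_u=[0,t]\cap[u-h,u]$. By It\^o's formula and Fubini's theorem,
\[
\mathcal N(Y)^2=2\int_0^{t+h}\Bigl(\frac1h\int_{I_u}(y_u-y_s)\dd s\Bigr)\dd y_u+\int_0^{t+h}\frac{|I_u|}h\,|\sigma_u^\top\xi|^2\dd u .
\]
The bracket is $O(\sqrt h+\Lambda h)=O(\sqrt h)$ in $L^4$, so the first term is $O(\Lambda\sqrt h)$ in $L^2$. The weight $|I_u|/h$ differs from $\mathbf 1_{[0,t]}$ only on a set of measure at most $2h$. The same computation applies to $X$ in its own filtration, and $a$ is Lipschitz. Therefore
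\[
\mathcal N(Y)^2=\int_0^t|\sigma_s^\top\xi|^2\dd s+e_1,\qquad
\mathcal N(X)^2=\int_0^t\xi^\top a(Y_s)\xi\dd s+e_2,
\]
with $e_1,e_2=O(\delta)$ in $L^2(\Prob)$.

\step{Step 2: the integrated mismatch.} The variable $e_3=|\mathcal N(Y)-\mathcal N(X)|\le\mathcal N(Y-X)$ has $L^2$ norm at most $2\delta$. Put $\Gamma_t=\int_0^t\xi^\top f_s\xi\dd s$. On the event $\{|e_2|\le1,\ e_3\le1\}$ both seminorms are bounded by a constant. Hence, on this event and trivially off it,
\[
\min(|\Gamma_t|,1)\le C(|e_1|+|e_2|+e_3).
\]
So $\min(|\Gamma_t|,1)=O(\delta)$ in $L^2(\Prob)$.

For additive noise $\sigma$ is deterministic. If $\delta\to0$ along a sequence, then $\int_0^t\xi^\top a(X_s)\xi\dd s$ is almost surely constant for all $\xi$ and $t\le T/2$. Then $a(X_t)$ is deterministic, and $a$ is constant by full support. This proves the first bound.

\step{Step 3: the mismatch.} Since $|\Gamma|\le\min(|\Gamma|,1)(1+|\Gamma|)$, the Cauchy--Schwarz inequality gives $\E[|\Gamma_t|(1+|Z_t|)^2]\le C\delta$. The drift $g$ of $\xi^\top f\xi$ is at most $C\Lambda(1+|Z|)^2$. Let $\chi\ge0$ be smooth, supported in $(0,T/2)$ and equal to $1$ on $I=[T/8,T/4]$. The product rule for $\chi\,\Gamma\,\xi^\top f\xi$ gives
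\[
\E\int\chi\,(\xi^\top f\xi)^2=-\E\int\Gamma\,\bigl(\chi'\,\xi^\top f\xi+\chi g\bigr)\le C\Lambda\delta .
\]
Summing over finitely many $\xi$ yields $\|F\|_I\le C(\Lambda\delta)^{1/2}$, that is,
\[
\Lambda^{2^r-1}\|F\|_I\le C\bigl(\epsilon\Lambda^{2^{r+2}-1}\bigr)^{1/4}.
\]
Lemma~\ref{lem:obstruct} with $r=2$ and $r=3$ gives the exponents $15$ and $31$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heston}]
The pair $(X,\Sigma)$ has covariance $a(x,s)=s\bigl(\begin{smallmatrix}1&\rho k_2\\\rho k_2&k_2^2\end{smallmatrix}\bigr)$. In the coordinates $x'=(k_2x-\rho s)/\sqrt{1-\rho^2}$ and $s>0$, the metric is $(\mathrm dx'^2+\mathrm ds^2)/(k_2^2s)$. Its curvature is $-k_2^2/(2s)<0$.

Let $\hat f$ be the covariance mismatch, relative to $a$, of the extended output $\hat Y=(Y,|\sigma|^2)$. The jets of $\hat Y$ are totally symmetric, because the $V_j$ commute. Choose smooth compactly supported functions $\chi_0,\chi_1$ such that $\chi_0(s)=s$ on $[1,4]$ and $\chi_1$ is nonzero exactly on $(2,3)$. Put
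\[
F=\chi_1(|\sigma|^2)\arctan\hat f,\qquad U=\bigl(Y-X,\ \chi_0(|\sigma|^2)-\chi_0(\Sigma)\bigr).
\]
Suppose that a sequence of adapted couplings has costs $\epsilon$ with $\epsilon\Lambda^{15}\to0$, and let $\delta=(\Lambda\epsilon)^{1/2}$. Norms below are taken on successively smaller fixed intervals.

The volatility $v_1$ of $Y-X$ satisfies $v_1\ge\bigl||\sigma|-\sqrt\Sigma\bigr|$, and $\|v_1\|\le C\delta$ by Lemma~\ref{lem:interp}. As $y\mapsto\chi_0(y^2)$ is Lipschitz, $\|U\|\le C\delta$. The drift of $U$ is $O(\Lambda)$ in $L^2$, so its volatility $v\ge v_1$ satisfies $\|v\|^2\le C\Lambda\delta$.

We claim that $|F|\le Cv$. Only the case $|\sigma|^2\in(2,3)$ needs checking. If $\Sigma\notin[1,4]$, then $v_1$ is bounded away from zero. If $\Sigma\in[1,4]$, then $\bigl||\sigma|^2-\Sigma\bigr|\le Cv_1$ and Eq.~\ref{eq:bures} applies to $\hat Y$ and $(X,\Sigma)$. Hence $\Lambda^3\|F\|\le C(\epsilon\Lambda^{15})^{1/4}\to0$.

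Now $\hat f$ is a polynomial of degree four in the $J_w$, so the drifts of $F$ and $VF$ are at most $C\Lambda(1+|Z|)^{12}$. By the bound on the $24$th moment, Eq.~\ref{eq:iterate} holds for $k\le2$. Extract a limit as in Lemma~\ref{lem:limit}, choosing $t_n$ so that also $\E v_1^2\to0$. The limit of $|\sigma|^2$ has the law of some $\Sigma_t$ with $t>0$, which charges $(2,3)$. So there is a totally symmetric jet, with $s\in(2,3)$, at which $\hat f=V\hat f=V^2\hat f=0$. Lemma~\ref{lem:curv}(b), which is local, makes the curvature nonnegative there. This is a contradiction.
\end{proof}

\subsection{Upper bounds}\label{app:upper}

A standard density argument reduces the construction to a control problem for the last layer.

\begin{lemma}[The gates supply any bounded drift]\label{lem:gates}
Let $V_j$ be time-independent affine fields on $\R^{d_0}$. Let $\mu$ be progressive for the filtration of $W$, with $|\mu|\le\lambda_0$ and $\lambda_0\ge1$. Let $Z$ solve $\dd Z=\mu\dd t+\sum_jV_j(Z)\dd W^j$ from a deterministic $z_0$. Then there are three-layer stacks of budget $2\sqrt{d_0}\lambda_0$ whose last layers have the noise fields $(V_j,0)$ and converge to $(Z,0)$ in $L^{24}(\Prob)$, uniformly in $t$.
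\end{lemma}

\begin{proof}
\step{Step 1: density.} Let $O^{j,k}_t=\int_0^te^{-(t-s)/k}\dd W^j_s$ for $k\ge1$. The functions $e^{s/k}$ are total in $L^2[0,t]$, since an entire function that vanishes at every $1/k$ is zero. So, for each $t$, the variables $O^{j,k}_t$ generate $\mathcal F^W_t$ up to null sets.

Write $O$ for any finite subfamily. Suppose that a square-integrable progressive process $g$ is orthogonal to all bounded functions of $(t,O_t)$. For almost every $t$ we then have $\E[g_te^{\mathrm i\vartheta\cdot O_t}]=0$ for all $O$ and all rational $\vartheta$, and so $g_t=0$. These functions are therefore dense among progressive processes in $L^2(\mathrm dt\otimes\Prob)$. Linear combinations of sigmoids of affine maps are dense in $L^2$ of every finite measure on a Euclidean space \citep[Theorem~1]{Hornik}. Also, every bounded progressive $u$, extended by zero to negative times, is the $L^2$ limit of $\int_0^th^{-1}(u_s-u_{s-h})\dd s$ as $h\to0$. Thus $u$ is an $L^2$ limit of linear combinations of processes
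\[
\Phi^i_t=\int_0^t\sig\bigl(\ell_i(s,O_s)\bigr)\dd s,\qquad\ell_i\text{ affine}.
\]
We apply this to each component of $u=2\operatorname{artanh}(\mu/(2\lambda_0))$.

\step{Step 2: the stack.} Start all layers at $(z_0,0)$, take the gain $\gamma=\mathbf 1$ and switch off the flow gates. For small $\theta>0$ the first layer is $(z_0,\theta O_t,0)$, a diagonal linear SDE. With $c=(\varsigma+|z_0|^2/d)^{1/2}$, the middle block of $c\,\theta^{-1}\Pi(z_0,\theta O_t,0)$ tends to $O_t$ as $\theta\to0$. So the gates of the second layer can read $O_t$ in the limit.

The second layer has no noise, $A=0$, $b=0$ and offsets $\theta\sig(\ell_i)$ on its middle block. It equals $(z_0,\theta(\Phi_t+o(1)),0)$, so the third layer can read $\Phi_t$ in the same way. On its first $d_0$ coordinates the third layer has $A=0$, $b=-2\lambda_0\mathbf 1$ and offset $4\lambda_0\sig(\hat u)$, where $\hat u$ is the approximation of $u$. Its other coordinates stay at zero. Its drift $2\lambda_0\tanh(\hat u/2)$ converges to $\mu$ boundedly and in measure. The Burkholder--Davis--Gundy and Gr\"onwall inequalities give the claimed convergence.
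\end{proof}

In both constructions below the control is used until a stopping time $\tau\le T$ and is zero afterwards. Before $\tau$ we shall have $|Z|\le C(1+|X|)$. After $\tau$ the state solves a fixed linear SDE, so its moments are bounded independently of the budget. In particular
\begin{equation}\label{eq:after}
\Bigl(\E\int_\tau^T|Y-X|^2\dd t\Bigr)^{1/2}\le C\,\Prob(\tau<T)^{1/4}.
\end{equation}
The control will be bounded by $C\lambda$. By Lemma~\ref{lem:gates} we may then take $\lambda$ to be a fixed multiple of $\Lambda$.

\begin{proof}[Proof of Proposition~\ref{prop:blocks}]
Take $W=B$. Put $\varphi_\emptyset(x)=x$ and $\varphi_{jw}=D\varphi_w\,a^{1/2}e_j$. Use coordinates $z^w\in\R^p$ for $|w|\le r$, with $Y=z^\emptyset$. Let $V_jz^w=z^{jw}$ for $|w|<r$, and $V_jz^w=0$ for $|w|=r$. This gives $p$ blocks of the stated size.

For $p=1$ use instead coordinates $z^0,\dots,z^r$ with $Vz^c=cz^c$ and $Y=\sum_cz^c$. In both cases $z\mapsto(J_w)_{|w|\le r}$ is a linear bijection, and the jets of order $r+1$ are linear functions of those of orders $1$ to $r$.

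Let $U^k=(J_w(Z)-\varphi_w(X))_{|w|=k}$ for $k\le r$, and choose $z_0$ so that each starts at zero. Choose $\mu$ so that $U^k$ has drift $-\lambda\sgn_\theta(U^k)$, with $\theta=\lambda^{-2^{r+1}}$. Stop when some $|U^k|$ reaches $1$. The volatility of $U^k$ is $|U^{k+1}|$ for $k<r$, and that of $U^r$ is bounded. By Lemma~\ref{lem:track} and downward induction, $\|U^k\|_q=O(\lambda^{-(2^{r-k+1}-1)})$ for every $q\ge2$. The second bound of that lemma gives $\Prob(\tau<T)=O(\lambda^{1-q})$ for every $q\ge2$. Eq.~\ref{eq:after} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Part (a) is the case $r=0$ above, in which the last layer has no noise. For (b) and (c), take $\R^m=\R^p\oplus\R^p\oplus\wedge^2\R^p$.

\step{Step 1: the last layer.} For each $c\in\mathbb N_0^m$ with $\sum_jc_j\le3$, introduce $z^c\in\R^p$ with $V_jz^c=c_jz^c$, and let it contribute $z^c$ to $Y$. Its contribution to $J_{j_1\cdots j_k}$ is $c_{j_1}\cdots c_{j_k}z^c$. These lattice points are unisolvent for polynomials of degree at most three. So the $z^c$ correspond linearly and bijectively to the totally symmetric jets of order three. The coordinate $z^0$ affects only the base point. This is the layer of type $\mathrm{mult}$, for which we set $\varkappa=0$.

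For type $\mathrm{gen}$, fix $\varkappa>0$ and add scalar coordinates $z^{l,k,\pm}$ for $l,k\le p$. Each has the noise $\pm z^{l,k,\pm}\dd W^k+\dd W^l$ and contributes $\frac\varkappa2z^{l,k,\pm}e_l$ to $Y$. When they are all zero, they add a constant to $\sigma$, nothing to $J_{kj}$, and $\varkappa e_l\delta_{kj}$ to $J_{lkj}$ for $l,k,j\le p$. Hence
\[
S_{lk}=\varkappa(e_le_k^\top-e_ke_l^\top)[I,0,0]\quad\text{for }l,k\le p,\qquad S_{lk}=0\quad\text{otherwise}.
\]

\step{Step 2: an ideal state above each point.} Put
\[
\sigma(x)=\bigl[c_0I,\ (a(x)-c_0^2I)^{1/2},\ 0\bigr].
\]
Then $f=0$ and each $S_{lk}\sigma^\top$ is antisymmetric. The terms in $S$ of Eq.~\ref{eq:oneill} sum to $-2\varkappa c_0^3|\xi\wedge\zeta|^2$. Given $N_x\succeq0$ on $\wedge^2\R^p$, let $\omega(\xi,\zeta)=(N_x/3)^{1/2}(\xi\wedge\zeta)$, which lies in the last summand of $\R^m$ and so in $\ker\sigma$. Lemma~\ref{lem:curv} and Step~1 provide a state $z^*(x)$, with the added coordinates equal to zero, at which
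\[
Y=x,\qquad f=0,\qquad Vf=0,\qquad|V^2f|\le C|\mathcal D_x|,
\]
where
\[
\tfrac12\mathcal D_x(\xi,\zeta)=\langle N_x(\xi\wedge\zeta),\xi\wedge\zeta\rangle-\varkappa c_0^3|\xi\wedge\zeta|^2-R_x(\xi,\zeta).
\]
We make one of three choices, each with $\sup_x|\mathcal D_x|\le C\eta$.
\begin{enumerate}[label=(\roman*),leftmargin=1.8em,itemsep=0.1em,topsep=0.2em]
\item Type $\mathrm{mult}$, any target. Take $N_x=0$ and $\eta=1$.
\item Type $\mathrm{mult}$, strongly nonnegative curvature. Fix any $\eta\in(0,1]$. Choose $N$ as in Eq.~\ref{eq:sos} at each point of $\eta\mathbb Z^p$, average these with a smooth lattice partition of unity of mesh $\eta$, and add $\eta I$. As $x\mapsto R_x$ is Lipschitz, $|\mathcal D_x|\le C\eta$.
\item Type $\mathrm{gen}$, any target. Let $N_x$ be the operator on $\wedge^2\R^p$ defined by $\mathrm{Rm}_x(a\,\cdot,a\,\cdot,a\,\cdot,a\,\cdot)$, plus $\varkappa c_0^3I$, with $\varkappa$ so large that $N_x\succeq I$. Here $\eta=0$.
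\end{enumerate}
In every case $N_x$ is bounded independently of $\eta$. So is $z^*(x)$, once $x$ is subtracted from its coordinate $z^0$. The map $z^*$ is smooth, and its first two derivatives are bounded by some $C_\eta\ge1$. From now on constants written $C$ do not depend on $\eta$.

\step{Step 3: the feedback.} Let $G(z)=(Y,f,Vf)$, and consider the tube $|z-z^*(x)|\le\delta_0$. For small $\delta_0$, independent of $\eta$, we have $\sigma\sigma^\top\succeq c_0^2I$ on the tube. There $V_j$, $DG$, $D^2G$ and the derivative of $V^2f$ are bounded by $C$.

The coordinates $z^c$ vary $Y$, $\sigma$ and the symmetric array $(J_{kj})$ independently, and $DG$ is block triangular in these variables. Its diagonal blocks are the identity, the map $\dot\sigma\mapsto\operatorname{sym}(\dot\sigma\sigma^\top)$, and the linear part of the map in Lemma~\ref{lem:curv}(a). All three are onto, and $\sigma$ ranges over a compact set. Hence the Moore--Penrose inverse $DG^+$ is a smooth right inverse bounded by $C$. Let $\mathsf P=I-DG^+DG$ be the orthogonal projection onto $\ker DG$.

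Couple the target by $\dd B=(\sigma\sigma^\top)^{-1/2}\sigma\dd W$, which is a Brownian motion by L\'evy's theorem. Put
\[
U^0=Y-X,\qquad U^1=f,\qquad U^2=Vf,\qquad U^3=Z-z^*(X).
\]
Start from $z_0=z^*(x_0)$, let $\theta=\lambda^{-15}$, and use the control
\[
\mu=DG^+\Bigl[-\lambda\bigl(\sgn_\theta U^0,\sgn_\theta U^1,\sgn_\theta U^2\bigr)+(\nu(X),0,0)-\tfrac12\sum_jD^2G[V_j,V_j]\Bigr]-\lambda\,\mathsf P\sgn_\theta U^3 .
\]
The coefficients are smooth, so $(X,Z)$ exists as a strong solution up to $\tau$, the minimum of $T$ and the first time at which $|U^3|=\delta_0$. After $\tau$ we drive $X$ by the first $p$ components of $W$. We have $|\mu|\le C\lambda$. By It\^o's formula, $U^i$ has drift exactly $-\lambda\sgn_\theta U^i$ for $i\le2$.

The noise coefficient of $U^0$ is $\bigl((\sigma\sigma^\top)^{1/2}-a(X)^{1/2}\bigr)(\sigma\sigma^\top)^{-1/2}\sigma$, and the square root is Lipschitz on uniformly positive matrices. The volatilities $v_i$ of the $U^i$ therefore satisfy
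\begin{equation}\label{eq:vols}
v_0\le C(|U^0|+|U^1|),\qquad v_1=|U^2|,\qquad v_2\le C(\eta+|U^3|),\qquad v_3\le C_\eta .
\end{equation}

\step{Step 4: the state stays in the tube.} Put $\varrho=\theta+|U^0|+|U^1|+|U^2|$. Since $G(z^*(X))=(X,0,0)$, Taylor's formula at $Z$ gives
\[
|(I-\mathsf P)U^3|\le C|DG\,U^3|\le C(\varrho+|U^3|^2).
\]
The range of $DG^+$ is that of $I-\mathsf P$, and the drift of $z^*(X)$ is at most $C_\eta$. So the drift $g$ of $U^3$ satisfies
\[
U^3\cdot g\le-\lambda(|U^3|-\theta)+C\lambda|(I-\mathsf P)U^3|+C_\eta|U^3|\le-\tfrac\lambda2\bigl(|U^3|-C\varrho\bigr),
\]
once $\delta_0$ is small and $\lambda\ge4C_\eta$. The volatilities $v_0,v_1,v_2$ are bounded, so Lemma~\ref{lem:track} gives $\|\varrho\|_q\le C/\lambda$. Applying the lemma to $U^3$ then gives, with constants that also depend on $q$,
\[
\|U^3\|_q\le C_\eta/\lambda,\qquad\Prob(\tau<T)\le\delta_0^{-q-1}\E|U^3_\tau|^{q+1}\le C_\eta\lambda^{1-q}.
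\]

\step{Step 5: the rate.} Put $\eta'=\eta+C_\eta/\lambda$, so that $\theta\le\eta'^8\lambda^{-7}$. Lemma~\ref{lem:track} and Eq.~\ref{eq:vols} give in turn
\[
\|U^2\|_8\le C\eta'^2\lambda^{-1},\qquad
\|U^1\|_4\le C\eta'^4\lambda^{-3},\qquad
\|U^0\|_2\le C\eta'^8\lambda^{-7}+C\lambda^{-1}\|U^0\|_4^2 .
\]
As $U^0$ is bounded on the tube, $\|U^0\|_4^2\le C\|U^0\|_2$, and the last term is absorbed for large $\lambda$. By Eq.~\ref{eq:after} and Step~4 with $q=65$, the cost of this adapted coupling is at most
\[
C(\eta+C_\eta/\lambda)^8\lambda^{-7}+C_\eta\lambda^{-16}.
\]
Lemma~\ref{lem:gates} transfers this bound to three-layer stacks, with a scale $K_0$ and a ratio $\Lambda/\lambda$ that do not depend on $\eta$.

Choice (i) gives $E_{\mathrm{mult}}=O(\Lambda^{-7})$. Choice (ii) gives $\limsup\Lambda^7E_{\mathrm{mult}}\le C\eta^8$ for every $\eta\in(0,1]$, and hence $E_{\mathrm{mult}}=o(\Lambda^{-7})$. Choice (iii) gives $E_{\mathrm{gen}}=O(\Lambda^{-15})$.
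\end{proof}

\end{document}
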